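\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{crl}[thm]{Corollary}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{problem}{Open problem}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\Cn}{\mathrm{Cut}_n}
\newcommand{\Mn}{\mathrm{Met}_n}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vol}{\mathrm{vol}}
\newcommand{\vr}{\mathrm{vr}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\begin{center}
\large{\bf On the volumes of linear and block semidefinite\\ relaxations of the cut polytope}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
In this paper, we determine how closely a linear program of a given size can approximate the cut polytope of $K_n$ in volume, up to a constant factor per coordinate. Any number of auxiliary variables is allowed. For $n\ge8$ and $R\ge n^3$, the least volume of a relaxation with $R$ inequalities, raised to the power $1/\binom n2$, has order $1/\sqrt{\min(n,\log R)}$. An explicit polytope without auxiliary variables attains this order. Hence $2^{\Omega(n)}$ inequalities are needed to come within a constant factor per coordinate of the elliptope. We also show that a semidefinite relaxation with polynomially many blocks needs a block of order $\Omega(n/\log n)$ to do so. As applications, we give lower bounds for linear relaxations of max-cut on the random graph $G(n,1/2)$, and we raise Fawzi's bounds $\exp(cn^{1/2})$ and $\exp(cn^{1/3})$ for polyhedral approximations of the positive semidefinite cone to $\exp(cn)$.

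\section{Introduction and literature review}

In this paper, we compare the cut polytope $\Cn$ and the elliptope $\En$ with all linear relaxations of $\Cn$ of a given size. The best known such relaxation is the metric polytope $\Mn$. These bodies are defined in Section \ref{def} and treated at length by Deza and Laurent \cite{DL}. They have dimension $d=\binom n2$. We use $\pm1$ coordinates, so our volumes are $2^d$ times those in $0/1$ coordinates.

Volume was developed as a measure of the strength of a relaxation by Lee and Morris \cite{LM} and by Ko, Lee and Steingr\'imsson \cite{KLS}. For a convex set $Q\subseteq\R^m$ we call
\[
\vr(Q)=\Vol(Q)^{1/m}
\]
its {\em volume root}. Our starting point is the following result.

\begin{thm}[Avis, Devroye and Deza \cite{ADD}]\label{ADD}
For $n\ge2$,
\[
\vr(\Cn)=\Theta(n^{-1/2}),\qquad \vr(\En)=\Theta(n^{-1/2}),\qquad \vr(\Mn)=\Theta(1).
\]
\end{thm}

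Hansen \cite{Han} has since shown that $\Vol(\Cn)/\Vol(\En)\to1$. Thus the standard semidefinite relaxation is nearly perfect in volume and the standard linear relaxation is poor. It remains to decide whether the fault lies with the triangle inequalities or with linear programming itself.

Our main result answers this question at every size from $n^3$ upwards. Let $v(n,R)$ be the infimum of $\vr(Q)$ over all sets $Q\supseteq\Cn$ that are projections of polyhedra defined by at most $R$ inequalities. We prove in Theorem \ref{main} that
\[
v(n,R)=\Theta\left(\frac1{\sqrt{\min(n,\log R)}}\right)
\qquad(n\ge8,\ R\ge n^3),
\]
with absolute implied constants. Some cases are shown in Table \ref{tab}. More generally, if $Q\supseteq\Cn$ is a projection of a set defined by $R$ semidefinite constraints of order at most $k$, then
\[
\vr(Q)\ge\frac{c}{\sqrt{k\log(2kR)}}.
\]
For $R=4n^2$ and $2\le k\le n$ this is tight within a factor $O(\sqrt{\log n})$.

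\begin{table}[htb]
\caption{Orders of growth of volume roots.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{||l|c|c||}
\hline
Body & Volume root & Source\\
\hline
$\Mn$ & $1$ & \cite{ADD}\\
best linear relaxation of size $n^b$, fixed $b\ge3$ & $(\log n)^{-1/2}$ & this paper\\
best linear relaxation of size $\exp(n^b)$, fixed $0<b\le1$ & $n^{-b/2}$ & this paper\\
$\En$ and $\Cn$ & $n^{-1/2}$ & \cite{ADD}\\
\hline
\end{tabular}
\end{table}

The difficulty is in the auxiliary variables. Without them, the lower bound follows from the estimates of Carl and Pajor \cite{CP} and Gluskin \cite{Glu} for polytopes containing a ball. Those estimates fail for projections, since Ben-Tal and Nemirovski \cite{BN} approximate the ball by projections of polytopes with polynomially many facets.

Fiorini et al.\ \cite{FMPTW} proved that an exact linear formulation of $\Cn$ has size $2^{\Omega(n)}$, and Avis and Tiwary \cite{AT} treated other graphs. Lower bounds for worst-case approximation ratios were given by Braun et al.\ \cite{BFPS}, Chan et al.\ \cite{CLRS}, and Kothari, Meka and Raghavendra \cite{KMR}. Such bounds exhibit directions in which a relaxation is weak. As the elliptope shows, this need not affect its volume.

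The work closest to ours is that of Fawzi \cite{Faw} on the set $\mathcal D_n$ of positive semidefinite matrices of trace one. He showed that a linear formulation approximating $\mathcal D_n$ within a constant dilation has size at least $\exp(cn^{1/2})$. For one that contains $\mathcal D_n$ and has at most twice its Gaussian width, he obtained $\exp(cn^{1/3})$. Song and Parrilo \cite{SP} extended these results to semidefinite blocks of small order. Corollary \ref{psd} replaces both of Fawzi's bounds by $\exp(cn)$.

We construct a random signed measure on the cuts. Its pair correlations are independent and of order $1/\sqrt T$, and it is positive on any given non-negative function up to an error exponentially small in $T$. The use of such random functionals goes back to the pseudo-calibration of Barak et al.\ \cite{BHKKMP}, which Brown-Cohen and Raghavendra \cite{BR} applied to linear programs for random constraint satisfaction. To reach the order $1/\sqrt T$, we build the functional from $T$ small independent steps and control the loss of positivity in each. Splitting a Gaussian into small pieces in this way is in the spirit of Lindeberg's method and of Kane \cite{Kan}. The estimate for one step, Theorem \ref{step}, is the main new ingredient.

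Section \ref{def} contains the definitions and Section \ref{explicit} the explicit relaxations. The estimate for one step is proved in Section \ref{operator}, and the functional is built in Section \ref{functional}. Section \ref{lower} gives the volume bounds and their consequences. We end with some open problems.

\section{Definitions}\label{def}

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $c,C$ are positive absolute constants that may change from line to line. We write $t_-=\max(-t,0)$, and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. The norm $\|\cdot\|_p$ is taken with respect to the uniform probability measure on $\{\pm1\}^n$ or the standard Gaussian measure, as appropriate.

\begin{dfn}[Cut polytope, elliptope, metric polytope]
For $\xi\in\{\pm1\}^n$ let $y^\xi=(\xi_i\xi_j)_{i<j}\in\R^d$. Then $\Cn$ is the convex hull of the vectors $y^\xi$. For a graph $G$ on $[n]$, $\mathrm{Cut}(G)$ is its projection onto the edges of $G$. For $y\in\R^d$, let $Y(y)$ be the symmetric matrix with unit diagonal and off-diagonal entries $y_{ij}$. Then $\En=\{y:Y(y)\succeq0\}$. Finally, $\Mn$ consists of those $y\in[-1,1]^d$ whose restriction to every triangle lies in $\mathrm{Cut}_3$.
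\end{dfn}

\begin{dfn}[Relaxation of type $(R,k)$]
Let $R,k$ be positive integers. A set has {\em type $(R,k)$} if it can be written as
\[
Q=\{\pi(z):z\in\R^N,\ A_1(z)\succeq0,\dots,A_R(z)\succeq0\},
\]
where $N$ is arbitrary, $\pi$ is affine, and each $A_i$ is an affine map into the symmetric matrices of some order at most $k$. It is a {\em relaxation} of any set that it contains. A {\em linear relaxation of size $R$} is one of type $(R,1)$.
\end{dfn}

Linear equations can be eliminated, so they are not counted. The gauge of a relaxation $Q$ of $\Cn$ is $\|y\|_Q=\inf\{t>0:y\in tQ\}$. It is convex, and
\begin{equation}\label{ball}
\|y\|_Q\le3|y|.
\end{equation}
Indeed, if $|y|\le1/3$, the matrix with unit diagonal and entries $\sin(\pi y_{ij}/2)$ is within Euclidean distance $1$ of the identity. It is therefore the covariance matrix of a Gaussian vector. The signs of this vector have correlations $y_{ij}$, so $y\in\Cn$.

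Let $B_s$ be standard Brownian motion in $\R^n$ started at $0$.

\begin{dfn}[Caloric function]
A function $h$ on $[0,S]\times\R^n$ is {\em caloric on $[0,S]$} if $h(s,x)=\E F(x+B_{S-s})$, where $F$ is smooth and bounded with all derivatives bounded. We put
\[
\|h\|_{(s)}=\big(\E\,h(s,B_s)^2\big)^{1/2},\qquad
N_s(h)=\big(\E\,h(s,B_s)_-^2\big)^{1/2}.
\]
\end{dfn}

Since $h(s,B_s)$ is a martingale, both quantities are nondecreasing in $s$. Derivatives of $h$ in $x$ are caloric, and $h(s+\cdot,x+\cdot)$ is caloric on $[0,S-s]$. By the Markov property,
\begin{equation}\label{markov}
\E\,N_r\big(h(s+\cdot,B_s+\cdot)\big)^2=N_{s+r}(h)^2,
\end{equation}
and likewise for $\|\cdot\|_{(r)}$.

Let $H_\alpha$ denote the monic Hermite polynomials, and let $u$ be a standard Gaussian vector in $\R^n$. For a differential operator $\mathcal A=\sum c_\alpha\partial^\alpha$ with constant coefficients, put $H[\mathcal A]=\sum c_\alpha H_\alpha$. Gaussian integration by parts and the Leibniz rule give
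\begin{equation}\label{ibp}
\E\big[\chi(u)\,\mathcal AF(u)\big]
=\E\Big[F(u)\sum_{j\ge0}\frac{(-1)^j}{j!}\big\langle\nabla^jH[\mathcal A](u),\nabla^j\chi(u)\big\rangle\Big]
\end{equation}
whenever $F$, $\chi$ and the derivatives involved grow at most polynomially. For $v\in\R^d$ let
\[
D_v=\sum_{i<j}v_{ij}\partial_i\partial_j,\qquad p_v(u)=\sum_{i<j}v_{ij}u_iu_j .
\]
Then $H[D_v]=p_v$. Taking $\mathcal A=D_v$ and $\chi=p_v$ in (\ref{ibp}) shows that
\begin{equation}\label{square}
H[D_v^2]=p_v^2-|\nabla p_v|^2+\tfrac12|\nabla^2p_v|^2 .
\end{equation}

\section{Volumes of some explicit relaxations}\label{explicit}

We impose constraints on a small family of vertex sets that covers all pairs evenly. Let $2\le k\le n$, choose a prime $p\in[n,2n]$, and regard $[n]$ as a subset of $\mathbb Z_p$. Let $\mathcal F$ be the list of those sets
\[
(a[k]+b)\cap[n],\qquad a,b\in\mathbb Z_p,\ a\ne0,
\]
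that have at least two elements. It has at most $4n^2$ members, each of size at most $k$. Every pair lies in exactly $k(k-1)$ members, because exactly one affine map sends one given ordered pair of distinct points to another.

\begin{prp}\label{design}
For $2\le m\le k$, let $Q_m\subset\R^{\binom m2}$ be a convex body with $\vr(Q_m)\le A/\sqrt m$. Let $Q$ be the set of $y\in\R^d$ whose restriction to each $F\in\mathcal F$ lies in $Q_{|F|}$. Then $\vr(Q)\le3A/\sqrt k$.
\end{prp}

\begin{proof}
As in \cite{ADD}, we use the generalized H\"older inequality \cite{Fin}. Since each coordinate is covered $k(k-1)$ times, it gives
\[
\Vol(Q)\le\prod_{F\in\mathcal F}\Vol(Q_{|F|})^{1/(k(k-1))}.
\]
The weights $t_F=\binom{|F|}2/(k(k-1)d)$ sum to one, and $t_F/|F|\le1/(2kd)$. Hence
\[
\vr(Q)^2\le A^2\prod_F|F|^{-t_F}\le A^2\sum_F\frac{t_F}{|F|}\le A^2\frac{4n^2}{2kd}\le\frac{8A^2}k.\qedhere
\]
\end{proof}

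\begin{thm}\label{upper}
{\rm(a)} For $2\le k\le n$, $\Cn$ has a relaxation of type $(4n^2,k)$ with volume root at most $C/\sqrt k$.

{\rm(b)} For $n\ge8$ and $R\ge n^3$, $\Cn$ lies in a polytope in $\R^d$ with at most $R$ facets and volume root at most $C/\sqrt{\min(n,\log R)}$.
\end{thm}

\begin{proof}
For (a), take $Q_m=\mathcal E_m$ and use Theorem \ref{ADD}. For (b), take
\[
Q_m=\{y:\langle y^\xi,y\rangle\ge-m/2\ \text{ for all }\xi\in\{\pm1\}^m\}=-\tfrac m2\,\mathrm{Cut}_m^\circ ,
\]
where $\circ$ denotes the polar. These $2^{m-1}$ inequalities say that $\xi^TY(y)\xi\ge0$, so they are valid for $\mathrm{Cut}_m$. By switching symmetry, the centroid of $\mathrm{Cut}_m$ is the origin. The Blaschke--Santal\'o inequality \cite{AGM} therefore gives
\[
\vr(\mathrm{Cut}_m)\,\vr(\mathrm{Cut}_m^\circ)\le2\pi e\Big/\binom m2 .
\]
By Theorem \ref{ADD}, $\vr(Q_m)\le C/\sqrt m$. Apply Proposition \ref{design} with
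\[
k=\min\big(n,\lfloor\log_2(R/n^2)\rfloor-1\big).
\]
There are at most $n^22^{k+1}\le R$ inequalities. Since $R/n^2\ge\max(8,R^{1/3})$, we have $k\ge2$ and $k\ge c\min(n,\log R)$.
\end{proof}

\section{A nearly positive differential operator}\label{operator}

Let $g$ be a standard Gaussian vector in $\R^d$, let $0<\epsilon\le1/2$, and define
\begin{equation}\label{Tdef}
\cT_g=1+\epsilon D_g+\epsilon^2\Big(D_g^2-\sum_{i<j}\partial_i^2\partial_j^2\Big).
\end{equation}
The term $\epsilon D_g$ will create the pair correlations. To see the purpose of the last term, note that $\cT_g$ multiplies $e^{\langle b,x\rangle}$ by $1+t+t^2-\E t^2$, where $t=\epsilon p_g(b)$. If $|b|\le1$, this is positive for every $g$, whereas $1+t$ need not be. The next theorem is a substitute for this fact that applies to all caloric functions.

\begin{thm}\label{step}
There are absolute constants $\epsilon\in(0,1/2]$ and $C_0\ge1$ such that, for all $S\ge0$ and all $h$ caloric on $[0,S+1]$,
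\[
\E_g\big(\cT_gh(0,0)\big)_-^2\le C_0\left(\int_0^Se^{-s}N_s(h)^2\,ds+e^{-S}\|h\|_{(S+1)}^2\right).
\]
\end{thm}

We choose $\epsilon$ during the proof; the constants $C$ in this section do not depend on it. We need a standard tail bound for Gaussian polynomials (compare Arcones and Gin\'e \cite{AG}). For a multilinear map $A$, let $|A|_{\rm op}$ be the supremum of $|A(v_1,\dots,v_j)|$ over unit vectors $v_i$.

\begin{prp}\label{tail}
Let $1\le j\le4$ and $r\ge1$, and let $F$ be a polynomial map of degree at most $j$ from $\R^n$ to a Euclidean space. With probability at least $1-e^{-8r}$,
\[
|F(u)|\le C\big(r^{(j-1)/2}\|F\|_2+r^{j/2}|\nabla^jF|_{\rm op}\big).
\]
The right side is at most $Cr^{j/2}\|F\|_2$.
\end{prp}

\begin{proof}
The Hermite expansion gives $\|\nabla^iF\|_2\le\sqrt{24}\,\|F\|_2$ for all $i$, which implies the last assertion. The functions $\phi_i=|\nabla^iF|_{\rm op}$ are locally Lipschitz, with $|\nabla\phi_i|\le\phi_{i+1}$ almost everywhere. The Maurey--Pisier inequality \cite{Pis} states that $\|\phi-\E\phi\|_p\le C\sqrt p\,\|\nabla\phi\|_p$ for $p\ge2$. Hence
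\[
\|\phi_i\|_p\le C\|F\|_2+C\sqrt p\,\|\phi_{i+1}\|_p .
\]
Iterate from $\phi_0=|F|$ to the constant $\phi_j$, and apply Markov's inequality with $p=8r$.
\end{proof}

We prove Theorem \ref{step} by duality. Fix a function $a(g)\ge0$ with $\E a^2=1$, and put
\[
m=\E a\in(0,1],\qquad r_0=1+\log(1/m),\qquad \cM=\E[a(g)\cT_g]/m .
\]
Consider the probability measure with density $a/m$ relative to the law of $g$. Let $\mu$ be its mean. Let its covariance matrix have eigenvalues $1+\beta_\alpha>0$ and orthonormal eigenvectors $v_\alpha$. Then
\[
\cM=1+\epsilon D_\mu+\epsilon^2\Big(D_\mu^2+\sum_\alpha\beta_\alpha D_{v_\alpha}^2\Big).
\]
By Jensen's inequality, the relative entropy of this measure is at most $\log\E(a/m)^2\le2r_0$. A Gaussian measure minimizes the relative entropy for a given mean and covariance, so
\[
|\mu|^2+\sum_\alpha\big(\beta_\alpha-\log(1+\beta_\alpha)\big)\le4r_0 .
\]
Let $z_0=\mu$, and let $z_1,\dots,z_l$ be the vectors $\sqrt{\beta_\alpha}\,v_\alpha$ with $\beta_\alpha>1$. Since $\beta-\log(1+\beta)\ge\frac14\min(\beta^2,|\beta|)$,
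\begin{equation}\label{entropy}
\sum_{i=0}^l|z_i|^2\le16r_0,\qquad\sum_{\beta_\alpha\le1}\beta_\alpha^2\le16r_0 .
\end{equation}

Put $f=\sum_{\beta_\alpha\le1}\beta_\alpha H[D_{v_\alpha}^2]$. The tensor $\nabla^4H[D_v^2]$ is twice the sum of three rearrangements of $\nabla^2p_v\otimes\nabla^2p_v$. The matrices $\nabla^2p_{v_\alpha}/\sqrt2$ are orthonormal. Also, $\|H[\mathcal A]\|_2=|\nabla^4H[\mathcal A]|/\sqrt{24}$ when $\mathcal A$ is homogeneous of order four. It follows that
\begin{equation}\label{fbounds}
\|H[D_v^2]\|_2\le C|v|^2,\qquad\|f\|_2\le C\sqrt{r_0},\qquad|\nabla^4f|_{\rm op}\le12 .
\end{equation}
For the last bound we used $|\beta_\alpha|\le1$ and the inequalities of Cauchy--Schwarz and Bessel.

Let $r\ge r_0$. In the variable $u=x/\sqrt r$, the operator $\cM$ becomes the operator $\cM_r$ obtained by replacing $\epsilon$ with $\epsilon/r$. Define
\[
w=H[\cM_r]-\tfrac12 .
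\]
By (\ref{entropy}) and (\ref{fbounds}), $\|w\|_2\le C$ and $\|H[\cM]\|_2\le Cr_0$.

\begin{prp}\label{good}
There is an absolute constant $C_1$ such that the following holds for all $\epsilon$ below an absolute constant. Let $r\ge r_0$ and $\eta=C_1\epsilon\sqrt{r_0/r}$. With probability at least $1-e^{-4r}$, the point $u$ satisfies
\begin{equation}\label{goodset}
w\ge\frac18,\qquad\frac{|\nabla w|^2}w+\sum_{j=2}^4|\nabla^jw|^2\le\eta^2 .
\end{equation}
\end{prp}

\begin{proof}
Let $Z=(Z_0,\dots,Z_l)$, where $Z_i=\epsilon p_{z_i}/r$. By (\ref{square}),
\[
w=\tfrac12+Z_0+F,\qquad F=|Z|^2+\rho,\qquad
\rho=-|\nabla Z|^2+\tfrac12|\nabla^2Z|^2+\frac{\epsilon^2}{r^2}f .
\]
By (\ref{entropy}) and (\ref{fbounds}), $\|Z\|_2\le C\epsilon\sqrt{r_0}/r$ and $\|F\|_2\le C\epsilon^2r_0/r^2$. Put $\kappa=\epsilon\sqrt{r_0/r}\le\epsilon$. The constant tensors $\nabla^2Z$ and $\nabla^4F$ have norm at most $C\kappa$.

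Apply Proposition \ref{tail} to $\nabla Z$, $\nabla^2F$, $\nabla^3F$, $\nabla f$ and $f$. For $f$ alone we use its sharper form, together with (\ref{fbounds}). Outside an event of probability $5e^{-8r}\le e^{-4r}$, we obtain
\[
|\nabla Z|+|\nabla^2F|+|\nabla^3F|\le C\kappa,\qquad
|\nabla f|\le Cr^{3/2}r_0^{1/2},\qquad|f|\le Cr^2 .
\]
At such points $|\rho|\le C\epsilon^2$, $|\nabla\rho|\le C\kappa$, and $|\nabla^jw|\le C\kappa$ for $j=2,3,4$. Take $\epsilon$ so small that $|\rho|\le1/24$. Since $\frac12-t+t^2\ge\frac16(1+t^2)$ for all real $t$,
\[
w\ge\tfrac18(1+|Z|^2).
\]
Consequently $|\nabla w|\le(1+2|Z|)|\nabla Z|+|\nabla\rho|\le C\kappa\sqrt w$.
\end{proof}

We now cut off smoothly near the set (\ref{goodset}). There $\cM$ acts almost as a positive measure. Elsewhere we leave $\cM$ in place, to be treated at a larger scale.

\begin{prp}\label{cutoff}
The following holds for all $\epsilon$ below an absolute constant. Let $r\ge r_0$, $\theta=\frac18\sqrt{r_0/r}$ and $0\le\lambda\le\frac12-\theta$. If $h$ is caloric on $[0,r]$, then
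\[
\big((\cM-\lambda)h(0,0)\big)_-\le CN_r(h)+e^{-2r}N_r\big((\cM-\lambda-\theta)h\big).
\]
\end{prp}

\begin{proof}
We may assume $\eta\le1$. On the set $\{w>0\}$ let
\[
V=\eta^{-1}\big(w^{-1/2}\nabla w,\ \nabla^2w,\ \nabla^3w,\ \nabla^4w\big).
\]
Fix smooth functions $\psi_1,\psi_2:\R\to[0,1]$. We require $\psi_1=0$ on $(-\infty,\frac1{16}]$ and $\psi_1=1$ on $[\frac18,\infty)$, and $\psi_2=1$ on $(-\infty,1]$ and $\psi_2=0$ on $[4,\infty)$. Let $\zeta=\psi_1(w)\psi_2(|V|^2)$, extended by zero, and let $\chi=\zeta^2$. Then $\chi$ is smooth, and $\|1-\chi\|_2\le e^{-2r}$ by Proposition \ref{good}.

We claim that
\begin{equation}\label{chi}
|\nabla\chi|\le C\sqrt\chi,\qquad|\nabla^j\chi|\le C\quad(j\le4).
\end{equation}
On the support of $\zeta$ we have
\begin{equation}\label{supp}
w\ge\tfrac1{16},\qquad|\nabla w|\le2\eta\sqrt w,\qquad|\nabla^jw|\le2\eta\quad(j\ge2).
\end{equation}
The Euclidean norm of a tensor product, or of a contraction of one tensor with another, is at most the product of their norms. The derivatives of $\psi_1(w)$ vanish unless $w\le1/8$, so (\ref{supp}) and the chain rule bound those of order at most four by $C$. A derivative of order at most four of $\eta^{-1}w^{-1/2}\nabla w$ is a bounded linear combination of rearrangements of tensors
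\[
\eta^{-1}w^{1/2-b}\,\nabla^{i_1}w\otimes\cdots\otimes\nabla^{i_b}w,\qquad1\le b\le5,\quad i_1,\dots,i_b\ge1 .
\]
Each factor $\nabla^iw$ has norm at most $8\eta\sqrt w$, so such a tensor has norm at most $C(\eta/\sqrt w)^{b-1}\le C$. The other components of $V$ have bounded derivatives by (\ref{supp}). Hence $|\nabla^j\zeta|\le C$ for $j\le4$, and (\ref{chi}) follows.

Write $\lambda'=\lambda+\theta\le\frac12$. Below, caloric functions inside expectations are evaluated at $(r,\sqrt r\,u)$. The martingale property and (\ref{ibp}) give
\begin{align*}
(\cM-\lambda)h(0,0)
&=\theta\,\E h+\E[\chi\,(\cM-\lambda')h]+\E[(1-\chi)(\cM-\lambda')h]\\
&=\E[\omega h]+\E[(1-\chi)(\cM-\lambda')h],
\end{align*}
where
\[
\omega=\theta+\big(w+\tfrac12-\lambda'\big)\chi+\sum_{j=1}^4\frac{(-1)^j}{j!}\langle\nabla^jw,\nabla^j\chi\rangle .
\]
By (\ref{chi}) and (\ref{supp}), at every point
\[
\omega\ge\theta+w\chi-C\eta\sqrt{w\chi}-C\eta\ge\theta-C\eta .
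\]
As $\eta/\theta=8C_1\epsilon$, we have $\omega\ge0$ for small $\epsilon$. Also $\omega\le C(1+|w|)$, so $\|\omega\|_2\le C$. Applying the Cauchy--Schwarz inequality to the two expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{step}]
Fix $\epsilon$ as in Propositions \ref{good} and \ref{cutoff}. Let $W^2$ be the expression in parentheses in the theorem. By the monotonicity of $N_s(h)$ and $\|h\|_{(s)}$,
\begin{equation}\label{W}
N_s(h)\le e^{s/2}W\quad(0\le s\le S),\qquad\|h\|_{(S+1)}\le e^{S/2}W .
\end{equation}
For $j\ge0$ put
\[
r_j=2^jr_0,\qquad s_j=(2^j-1)r_0,\qquad\lambda_j=\frac18\sum_{i=0}^{j-1}2^{-i/2}<\frac12 .
\]
Then $s_{j+1}=s_j+r_j=2s_j+r_0$. Let $J$ be the largest index with $s_J\le S$, and let $X_j=N_{s_j}((\cM-\lambda_j)h)$ for $j\le J$.

For $j<J$, apply Proposition \ref{cutoff} with $r=r_j$ and $\lambda=\lambda_j$ to $h(s_j+\cdot,x+\cdot)$. Taking the $L^2$ norm over $x=B_{s_j}$ and using (\ref{markov}) and (\ref{W}), we get
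\[
X_j\le CN_{s_{j+1}}(h)+e^{-2r_j}X_{j+1}\le Ce^{s_j+r_0/2}W+e^{-2r_j}X_{j+1}.
\]
For the last term, (\ref{ibp}) with $\chi=1$ gives
\[
(\cM-\lambda_J)h(s,x)=\E\big[(H[\cM](u)-\lambda_J)\,h(s+1,x+u)\big].
\]
Since $S<2s_J+r_0$, it follows that
\[
X_J\le Cr_0\|h\|_{(S+1)}\le Cr_0e^{s_J+r_0/2}W .
\]
Combining these inequalities, and noting that $s_j\ge j$,
\[
X_0\le Cr_0e^{r_0/2}W\sum_{j=0}^Je^{-s_j}\le Ce^{r_0}W\le CW/m .
\]
Thus $-\E[a(g)\cT_gh(0,0)]\le mX_0\le CW$. The supremum of the left side over all $a\ge0$ with $\E a^2=1$ is the $L^2$ norm of $(\cT_gh(0,0))_-$, whenever this norm is nonzero. The theorem follows.
\end{proof}

\section{A nearly positive functional on the cuts}\label{functional}

We next compose $T$ independent copies of $\cT_g$.

\begin{thm}\label{Lambda}
For all integers $n\ge2$ and $T\ge1$, there is a random linear functional $\Lambda$ on the functions $q:\{\pm1\}^n\to\R$ with the following properties.
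\begin{enumerate}
\item[\rm(i)] $\Lambda1=1$, and $\E(\Lambda q)^2\le\|q\|_2^2$ for every $q$.
\item[\rm(ii)] $\E(\Lambda q)_-^2\le e^{-T}\|q\|_2^2$ for every $q\ge0$.
\item[\rm(iii)] The variables $\tilde y_{ij}=\Lambda(\xi_i\xi_j)$, $i<j$, are independent, identically distributed and symmetric, and $\E|\tilde y_{ij}|\ge c/\sqrt T$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\epsilon$ and $C_0$ from Theorem \ref{step}, and let $S=2(1+\log(3C_0))T\ge4T$. Let $g_1,\dots,g_T$ be independent copies of $g$. Define
\[
h_0(s,x)=\E\,q\big(\mathrm{sgn}(x+B_{2S-s})\big),\qquad h_t=\cT_{g_t}h_{t-1},\qquad\Lambda q=h_T(0,0),
\]
with signs taken coordinatewise. Each $h_t$ is caloric on $[0,2S-1]$, and $\Lambda1=1$.

The three terms of (\ref{Tdef}) are orthogonal as functions of $g$. Hence, for caloric $h$, at any point $(s,x)$,
\[
\E_g(\cT_gh)^2\le h^2+\frac{\epsilon^2}2|\nabla^2h|^2+\frac{\epsilon^4}2|\nabla^4h|^2
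\le\sum_{j\ge0}\frac{|\nabla^jh|^2}{j!}=\E\,h(s+1,x+u)^2 .
\]
The last step is Parseval's identity for Hermite polynomials. Thus $\E_g\|\cT_gh\|_{(s)}^2\le\|h\|_{(s+1)}^2$. Since $S+1+T\le2S-1$,
\begin{equation}\label{L2}
\E\|h_t\|_{(S+1)}^2\le\|h_0\|_{(S+1+t)}^2\le\|q\|_2^2\qquad(0\le t\le T).
\end{equation}
This proves (i).

For (ii), let $q\ge0$ with $\|q\|_2=1$, and put $\nu_t(s)=\E N_s(h_t)^2$. Then $\nu_0=0$. Condition on $g_1,\dots,g_{t-1}$ and apply Theorem \ref{step} to $h_{t-1}(s+\cdot,x+\cdot)$, with $S-s$ in place of $S$. Averaging over $x=B_s$ and using (\ref{markov}) and (\ref{L2}), we obtain
\[
\nu_t(s)\le C_0\left(\int_s^Se^{-(s'-s)}\nu_{t-1}(s')\,ds'+e^{-(S-s)}\right)\qquad(0\le s\le S).
\]
By induction, $\nu_t(s)\le(3C_0)^te^{-(S-s)/2}$. In particular $\nu_T(0)\le e^{-T}$, which is (ii).

For (iii), let $q=\xi_i\xi_j$. Then $h_0(0,x)=\varphi(x_i)\varphi(x_j)$, where $\varphi(t)=\E\,\mathrm{sgn}(t+\sqrt{2S}\,u_1)$. Derivatives in the other variables vanish, so
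\[
\tilde y_{ij}=\sum_{m_1,\dots,m_T\in\{0,1,2\}}\epsilon^m\varphi^{(m)}(0)^2\prod_{t=1}^TH_{m_t}(g_{t,ij}),\qquad m=m_1+\dots+m_T .
\]
These variables are therefore independent and identically distributed. Since $\varphi$ is odd, only odd $m$ contribute, so they are symmetric. From $\varphi^{(m)}(0)=(2S)^{-m/2}\,\E[\mathrm{sgn}(u_1)H_m(u_1)]$ we have
\[
\varphi'(0)^2=\frac1{\pi S},\qquad\varphi^{(m)}(0)^2\le\frac{m!}{(2S)^m}.
\]
Put $\tau=\epsilon\sqrt T/S$, so that $T\tau^2\le1/2$. The coefficients of $(1+\epsilon^2z+2\epsilon^4z^2)^T$ are at most those of $\exp(2\epsilon^2Tz)$. By orthogonality,
\[
\E\tilde y_{ij}^2\le\sum_{m=1}^{2T}m!\Big(\frac{\tau^2}2\Big)^m\le\frac{\tau^2}2\sum_{m\ge1}(T\tau^2)^{m-1}\le\tau^2 .
\]
Let $\bar g=T^{-1/2}\sum_tg_{t,ij}$. By H\"older's inequality,
\[
\frac\tau\pi=\E[\tilde y_{ij}\bar g]\le(\E|\tilde y_{ij}|)^{1/2}(\E\tilde y_{ij}^2)^{1/4}(\E\bar g^4)^{1/4}.
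\]
Hence $\E|\tilde y_{ij}|\ge\tau/(\pi^2\sqrt3)\ge c/\sqrt T$.
\end{proof}

\section{Asymptotic volumes of arbitrary relaxations}\label{lower}

Our volume bounds follow from a stronger statement about random sign vectors.

\begin{thm}\label{gauge}
Let $Q$ be a relaxation of $\Cn$ of type $(R,k)$, and let $\sigma$ be uniform on $\{\pm1\}^d$. Then
\[
\E\|\sigma\|_Q\le C\sqrt{k\log(2kR)} .
\]
\end{thm}

\begin{proof}
For each $\xi$ choose a feasible point $z^\xi$ with $\pi(z^\xi)=y^\xi$, and put $q_i(\xi)=A_i(z^\xi)\succeq0$. Functionals will be applied to vectors and matrices entry by entry.

We first rescale the $q_i$, in the spirit of \cite{BDP}. Discard those that vanish identically, and restrict each of the others to the orthogonal complement of $\bigcap_\xi\ker q_i(\xi)$. Let $\omega_i$ maximize $\log\det\E_\xi[\omega q_i]$ over the functions $\omega\ge0$ with $\|\omega\|_2\le1$. After a congruence we may assume $\E_\xi[\omega_iq_i]=I$. These changes do not affect which linear combinations of the matrices $q_i(\xi)$ are positive semidefinite. The first-order condition at $\omega_i$ says that $\E_\xi[\omega\,\mathrm{tr}\,q_i]\le k$ for all admissible $\omega$. Therefore
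\begin{equation}\label{trace}
\|\mathrm{tr}\,q_i\|_2\le k .
\end{equation}

Take $\Lambda$ from Theorem \ref{Lambda} with $T=\lceil(k+2)\log(3kR)\rceil$. Let $\ell_i$ be the negative part of the least eigenvalue of $\Lambda q_i$. The unit sphere has a $1/(kR)$-net $\mathcal V$ with at most $(3kR)^k$ points, and
\[
\ell_i\le\max_{v\in\mathcal V}\big(\Lambda(v^Tq_iv)\big)_-+\frac2{kR}|\Lambda q_i| .
\]
We have $0\le v^Tq_iv\le|q_i|\le\mathrm{tr}\,q_i$. So (\ref{trace}) and properties (i) and (ii) give
\[
\E\ell_i\le k\sqrt{(3kR)^ke^{-T}}+\frac2R\le\frac3R .
\]

Put $\omega=\sum_i\ell_i\omega_i$, so that $\E\|\omega\|_2\le3$. Define
\[
\Lambda'q=\frac{\Lambda q+\E_\xi[\omega q]}{1+\E_\xi\omega}.
\]
Then $\Lambda'q_i\succeq0$ for all $i$, since $\E_\xi[\omega q_i]\succeq\ell_iI$. As $\Lambda'1=1$, the functional $\Lambda'$ commutes with affine maps. Hence $\Lambda'z^\xi$ is feasible and $\Lambda'y^\xi\in Q$. Bessel's inequality gives $|\E_\xi[\omega y^\xi]|\le\|\omega\|_2$. By (\ref{ball}), the vector $\tilde y=\Lambda y^\xi$ satisfies
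\[
\|\tilde y\|_Q\le1+\E_\xi\omega+3\|\omega\|_2,\qquad\text{so}\qquad\E\|\tilde y\|_Q\le13 .
\]
By (iii), $\tilde y$ has the same law as $(\sigma_{ij}|\tilde y_{ij}|)_{i<j}$, with $\sigma$ independent of $\tilde y$. Jensen's inequality, conditional on $\sigma$, gives $\E|\tilde y_{12}|\cdot\E\|\sigma\|_Q\le13$. Thus $\E\|\sigma\|_Q\le C\sqrt T$.
\end{proof}

\begin{thm}\label{main}
Let $G$ be a graph with at least one edge, and let $Q$ be a relaxation of $\mathrm{Cut}(G)$ of type $(R,k)$. Then
\[
\vr(Q)\ge\frac c{\sqrt{k\log(2kR)}} .
\]
Moreover, for $n\ge8$ and $R\ge n^3$,
\[
\frac c{\sqrt{\min(n,\log R)}}\le v(n,R)\le\frac C{\sqrt{\min(n,\log R)}} .
\]
\end{thm}

\begin{proof}
Let $G$ have $n$ vertices and $m$ edges. The set $Q\times\R^{d-m}$ is a relaxation of $\Cn$ of type $(R,k)$. By Theorem \ref{gauge}, $\E\|\sigma\|_Q\le M$ for $\sigma$ uniform on $\{\pm1\}^m$, where $M=C\sqrt{k\log(2kR)}$.

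Let $y$ be uniform on $[-1,1]^m$. Rounding its coordinates independently produces a uniform $\sigma$ with $\E[\sigma\mid y]=y$. Hence $\E\|y\|_Q\le M$, and $y\in2MQ$ with probability at least $1/2$. Therefore $\Vol(Q)\ge\frac12M^{-m}$, which proves the first assertion.

The lower bound on $v(n,R)$ follows from the case $k=1$ and from $\vr(Q)\ge\vr(\Cn)\ge c/\sqrt n$. The upper bound is Theorem \ref{upper}(b).
\end{proof}

For example, for fixed $b\ge3$, the least volume of a linear relaxation of size $n^b$ is
\[
\exp\left(-\frac{n^2\log\log n}4+O(n^2)\right),
\qquad\text{whereas}\qquad
\Vol(\En)=\exp\left(-\frac{n^2\log n}4+O(n^2)\right).
\]

\begin{crl}\label{size}
Let $G$ have $n$ vertices and $m\ge1$ edges, and let $L\ge1$. If a relaxation $Q$ of $\mathrm{Cut}(G)$ of type $(R,k)$ satisfies $\Vol(Q)\le L^m\Vol(\mathrm{Cut}(G))$, then
\[
k\log(2kR)\ge\frac{cm}{nL^2}.
\]
In particular, for $G=K_n$ and fixed $L$, a linear relaxation has size $2^{\Omega(n)}$, and if $R$ is polynomial in $n$ then $k=\Omega(n/\log n)$.
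\end{crl}

\begin{proof}
The Gaussian width of $K\subseteq\R^m$ is $\mathrm{gw}(K)=\E\sup_{y\in K}\langle g,y\rangle$, with $g$ standard Gaussian. Urysohn's inequality \cite{AGM} gives $\vr(K)\le C\,\mathrm{gw}(K)/m$ for convex bodies $K$. The polytope $\mathrm{Cut}(G)$ has at most $2^n$ vertices, each of norm $\sqrt m$, so its Gaussian width is at most $C\sqrt{mn}$. Hence $\vr(Q)\le CL\sqrt{n/m}$. Compare this with Theorem \ref{main}.
\end{proof}

By Theorem \ref{ADD}, the conclusions for $K_n$ also hold with $\Vol(\En)$ in place of $\Vol(\Cn)$.

We turn to typical objective functions. A relaxation $Q$ of $\Cn$ bounds the maximum cut of a graph $([n],E)$ by
\[
\mathrm{val}_Q(E)=\sup_{y\in Q}\sum_{ij\in E}\frac{1-y_{ij}}2 .
\]
For the random graph $G(n,1/2)$, the least adjacency eigenvalue is $-O(\sqrt n)$ with probability tending to one \cite{FK}. In that case the elliptope gives the bound $(\frac12+O(n^{-1/2}))|E|$.

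\begin{crl}\label{random}
Let $Q$ be a linear relaxation of $\Cn$ of size $R\ge2$, chosen independently of the graph. With probability at least $1-1/R$, the edge set $E$ of $G(n,1/2)$ satisfies
\[
\mathrm{val}_Q(E)\ge\left(\frac12+\frac c{\sqrt{\log R}}\right)|E| .
\]
\end{crl}

\begin{proof}
Let $\sigma_{ij}=-1$ for $ij\in E$ and $\sigma_{ij}=1$ otherwise. By (\ref{ball}), the gauge is convex and $3$-Lipschitz. Talagrand's inequality \cite{Tal} shows that $\|\sigma\|_Q$ exceeds its median by $t$ with probability at most $4e^{-ct^2}$. With Theorem \ref{gauge}, this gives $c\sigma/\sqrt{\log R}\in Q$ with probability at least $1-1/R$. Evaluate the objective at this point.
\end{proof}

Finally, we consider the set $\mathcal D_n$ of real positive semidefinite matrices of order $n$ and trace one. Its Gaussian width in the space of symmetric matrices is the expected largest eigenvalue of a standard Gaussian symmetric matrix, which is $\Theta(\sqrt n)$.

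\begin{crl}\label{psd}
Let $Q\supseteq\mathcal D_n$ be a set of symmetric matrices of type $(R,k)$. If $\mathrm{gw}(Q)\le L\,\mathrm{gw}(\mathcal D_n)$, and in particular if $Q$ lies in a translate of $L\mathcal D_n$, then
\[
k\log(2kR)\ge cn/L^2 .
\]
For $k=1$ this gives $R\ge\frac12\exp(cn/L^2)$.
\end{crl}

\begin{proof}
The set $Q'=\{y:Y(y)/n\in Q\}$ is a relaxation of $\Cn$ of type $(R,k)$, and $\mathrm{gw}(Q)\ge\mathrm{gw}(Q')/n$. Let $\sigma$ be the sign vector of $g$. It is independent of the magnitudes $|g_{ij}|$, so
\[
\mathrm{gw}(Q')\ge\E\frac{\langle g,\sigma\rangle}{\|\sigma\|_{Q'}}\ge\sqrt{\frac2\pi}\,\frac d{\E\|\sigma\|_{Q'}} .
\]
By Theorem \ref{gauge}, $\mathrm{gw}(Q)\ge cn/\sqrt{k\log(2kR)}$. Compare this with $\mathrm{gw}(Q)\le CL\sqrt n$.
\end{proof}

\section{Conclusion and open problems}

We have shown that the volume gap between the metric polytope and the elliptope reflects a limitation of linear programming. For $R\ge n^3$, the best volume root has order $1/\sqrt{\log R}$ until $R$ becomes exponential in $n$. Auxiliary variables improve it by at most a constant factor, since the polytopes of Section \ref{explicit} already attain this order. We have not determined the constants.

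\begin{problem}
Suppose that $\log R/\log n\to\infty$ and $\log R=o(n)$. Does $v(n,R)\sqrt{\log R}$ converge? If so, do auxiliary variables change the limit?
\end{problem}

For semidefinite blocks, Theorems \ref{upper}(a) and \ref{main} leave a gap of $O(\sqrt{\log n})$ when $R=4n^2$.

\begin{problem}
Can $k\log(2kR)$ be replaced by $k+\log R$ in Theorem \ref{gauge}?
\end{problem}

\begin{thebibliography}{99}\small
\bibitem{AG} M. Arcones and E. Gin\'e, On decoupling, series expansions, and tail behavior of chaos processes, {\em J. Theoret. Probab.} 6 (1993).
\bibitem{AGM} S. Artstein-Avidan, A. Giannopoulos and V. Milman, {\em Asymptotic Geometric Analysis, Part I}, AMS, 2015.
\bibitem{ADD} D. Avis, L. Devroye and A. Deza, On the volumes of the elliptope, metric polytope, and cut polytope, arXiv:2604.16735.
\bibitem{AT} D. Avis and H. R. Tiwary, On the extension complexity of combinatorial polytopes, arXiv:1302.2340.
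\bibitem{BHKKMP} B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin, A nearly tight sum-of-squares lower bound for the planted clique problem, {\em SIAM J. Comput.} 48 (2019).
\bibitem{BN} A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, {\em Math. Oper. Res.} 26 (2001).
\bibitem{BFPS} G. Braun, S. Fiorini, S. Pokutta and D. Steurer, Approximation limits of linear programs (beyond hierarchies), arXiv:1204.0957.
\bibitem{BDP} J. Bri\"et, D. Dadush and S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, arXiv:1305.3268.
\bibitem{BR} J. Brown-Cohen and P. Raghavendra, Extended formulation lower bounds for refuting random CSPs, {\em Proc. SODA}, 2020.
\bibitem{CP} B. Carl and A. Pajor, Gelfand numbers of operators with values in a Hilbert space, {\em Invent. Math.} 94 (1988).
\bibitem{CLRS} S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, Approximate constraint satisfaction requires large LP relaxations, {\em J. ACM} 63 (2016).
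\bibitem{DL} M. Deza and M. Laurent, {\em Geometry of Cuts and Metrics}, Springer, 1997.
\bibitem{Faw} H. Fawzi, On polyhedral approximations of the positive semidefinite cone, {\em Math. Oper. Res.} 46 (2021).
\bibitem{Fin} H. Finner, A generalization of H\"older's inequality and some probability inequalities, {\em Ann. Probab.} 20 (1992).
\bibitem{FMPTW} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, {\em J. ACM} 62 (2015).
\bibitem{FK} Z. F\"uredi and J. Koml\'os, The eigenvalues of random symmetric matrices, {\em Combinatorica} 1 (1981).
\bibitem{Glu} E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, {\em Math. USSR-Sb.} 64 (1989).
\bibitem{Han} P. R. Hansen, The cut polytope inside the elliptope: the geometry of Kendall and Pearson correlation matrices, arXiv:2612.47577.
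\bibitem{Kan} D. Kane, A small PRG for polynomial threshold functions of Gaussians, {\em Proc. FOCS}, 2011.
\bibitem{KLS} C.-W. Ko, J. Lee and E. Steingr\'imsson, The volume of relaxed Boolean-quadric and cut polytopes, {\em Discrete Math.} 163 (1997).
\bibitem{KMR} P. Kothari, R. Meka and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, {\em Proc. STOC}, 2017.
\bibitem{LM} J. Lee and W. Morris, Geometric comparison of combinatorial polytopes, {\em Discrete Appl. Math.} 55 (1994).
\bibitem{Pis} G. Pisier, Probabilistic methods in the geometry of Banach spaces, in {\em Lecture Notes in Math.} 1206, Springer, 1986.
\bibitem{SP} D. Song and P. Parrilo, On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones, {\em Math. Program.} 198 (2023).
\bibitem{Tal} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, {\em Publ. Math. IH\'ES} 81 (1995).
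\end{thebibliography}

\end{document}
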